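# On the Power of a Double Pole: Selective Copying with One Convolution-Augmented Attention Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

One convolution-augmented attention (CAT) layer is known to solve selective copying up to a prescribed length, provided that no signal token repeats. We ask which key filters let it solve the unrestricted task. For non-exploding state-space filters with fixed poles, the answer depends only on whether the key filter has a double pole at 1. If it does, a single two-dimensional head with fixed weights copies every input of every length. If it does not, the least width that suffices at context length $T$ and logarithmic precision is $T^{1/2+o(1)}$. Below this width, no layer beats a coin flip on an explicit distribution. The lower bound allows arbitrary query convolutions, additive positional encodings and readouts.

## 1 Introduction

Li, Zhang, Huang and Oymak [1] introduced the CAT layer, which convolves the keys, queries and values before applying attention. One of their test problems is *selective copying*: delete the noise tokens from a prompt and reproduce the rest in order. Their construction stores the tokens generated so far in the query, and attention then avoids them. It therefore needs the signal tokens to be distinct. Its dimension grows with the vocabulary, and its weights depend on the maximum length.

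Once tokens repeat, the natural way to find the next one is by its rank among the signal tokens. A cumulative sum computes ranks, but a score that is linear in the rank cannot peak at an interior rank. Summing twice removes this obstacle. The rank becomes the *slope* of the score, and attention peaks where the slope changes sign.

We show that this second summation is also necessary. Our contributions are as follows.

- **Selective copying at all lengths.** One head with the ramp filter $(0,1,2,\dots)$ solves the task with repetitions. Neither its weights nor its temperature depend on the length (Theorem 1).
- **A dichotomy.** If the key filter has no double pole at 1, width $T^{1/2+o(1)}$ is necessary and sufficient. Cumulative sums, repeated poles elsewhere, and ramps on the queries or values do not lower this exponent (Theorem 2).
- **A width–memory tradeoff.** Key and value filters with memory $W$, which may grow with $T$, force the width $d$ to satisfy $d^2W=\Omega(T/\log^3T)$ (Theorem 3).

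## 2 Related Works

**Selective copying.** Gu and Dao [2] use this task to motivate input-dependent recurrences. All filters here are time-invariant. Contextual position encoding [3] solves the task empirically by looking up an embedding indexed by a running count. Counts can also be matched after a normalization step [4]. Both methods put a nonlinearity between counting and attention, which our construction does not need. The hybrid models of [5] solve a different task of the same name, in which a token specifies a look-back distance. The closest guarantee we know is Theorem 3 of [1].

**Copying with repetitions.** The two-layer construction of [6] assumes that $n$-grams do not repeat. Guo et al. [7] remove this assumption up to a horizon $T$, using two layers, width $O(\log T/\log\log T)$ and less precision than we use. Wen et al. [8] prove that one layer cannot copy with shift-invariant positional encodings, but can with a two-dimensional rotary encoding. These two constructions address a token by its distance from a delimiter. That distance does not identify the target when noise must be skipped.

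**Techniques.** Our score is a form of the check loss, whose minimizer is a quantile [9]. Communication lower bounds for attention [10] use the fact that keys and queries depend on single tokens, which fails under long convolutions. We combine augmented indexing for linear sketches [11], the entropy-increment identity for random walks [12], and Prouhet–Thue–Morse cancellation. Lemma 1 adapts the products used to build 0/1 polynomials that vanish to high order at $-1$ [13].

## 3 Problem Setup

### 3.1 Convolution-Augmented Attention

Write $[n]=\{1,\dots,n\}$. Logarithms are natural. The fixed vocabulary $\mathcal V$ consists of a set $\mathcal S$ of at least two signal tokens, at least one noise token, and a separator $\bot$.

A *filter* $F=(F_0,F_1,\dots)$ is a sequence of maps from $\mathcal V$ to a Euclidean space. It acts on $Z=z_1\cdots z_T$ by $(F*Z)_j=\sum_{i\le j}F_{j-i}(z_i)$. This notation absorbs the token embedding and the projection matrix.

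**Definition 1 (CAT layer).** A layer of *width* $d$ computes, for $h\in[d]$ and $j\in[T]$,
$$q=p^q+(Q*Z)_T\in\mathbb R^d,\qquad k^h_j=p^k_{h,j}+(K^h*Z)_j\in\mathbb R^d,\qquad v^h_j=p^v_{h,j}+(V^h*Z)_j\in\mathbb R,$$
$$o_h=\frac{\sum_j e^{\langle q,k_j^h\rangle}v_j^h}{\sum_j e^{\langle q,k_j^h\rangle}}.$$
It predicts the token $\phi(q,o)$. The positional terms $p$ and the readout $\phi$ are arbitrary.

This covers the causal 1-D and multi-head layers of [1]: stack the queries and split each head into scalar-valued heads. Residual connections and additive attention biases fit into extra query coordinates.

**Definition 2 (Poles).** Let $\chi(\lambda)=\sum_ic_i\lambda^i$ be a monic real polynomial with all roots in the closed unit disk. A filter *obeys* $\chi$ if $\sum_ic_iF_{m+i}=0$ for all $m\ge1$.

A state-space filter obeys the minimal polynomial of its state matrix. A window of length $W$ obeys $\lambda^W$, exponential smoothing obeys $\lambda-\rho$, the cumulative sum obeys $\lambda-1$, and the ramp obeys $(\lambda-1)^2$.

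### 3.2 The Selective Copying Task

**Definition 3 (Selective copying).** Let $X$ be a word of signal and noise tokens, with signal subsequence $X_{\mathcal S}=y_1y_2\cdots$. A *valid context* is a word $X\bot y_1\cdots y_t$ with $0\le t<|X_{\mathcal S}|$. Its *label* is $y_{t+1}$.

One exact real number can encode the whole context, so an arbitrary readout calls for a precision convention.

**Definition 4 (Precision).** A layer is *$C$-bounded* at length $T$ if its positional terms and its taps $F_0,\dots,F_T$ have entries of size at most $T^C$. It is *correct* on a context if $\phi$ returns the label throughout the $\ell_\infty$-ball of radius $T^{-C}$ around $(q,o)$.

## 4 Provable Benefits of the Ramp Filter

Embed the tokens as distinct unit vectors $e(z)\in\mathbb R^2$. Let $s(z)=0$ for noise tokens and $s(z)=1$ for all others, including $\bot$.

**Theorem 1 (Selective copying at all lengths).** *Let $\varepsilon>0$ and $\beta=2\log(1+4/\varepsilon)$. Take one head with no positional terms, values $v_j=e(z_j)$, and filters*
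$$Q_m(z)=\beta\,\mathbf 1[z=\bot]\,\big(m+\tfrac12,\;1\big),\qquad K_m(z)=\big(1,\;-m\,s(z)\big).$$
*On every valid context of every length, $\|o-e(y_{t+1})\|_2\le\varepsilon$. Once all signal tokens have been generated, $\|o-e(\bot)\|_2\le\varepsilon$.*

If $\varepsilon$ is less than half the minimum distance between embeddings, nearest-neighbor decoding outputs $X_{\mathcal S}\bot$ for every $X$. The table shows the scores in an example with $t=1$.

| token | $a$ | noise | $a$ | noise | noise | $b$ | noise | $\bot$ | $a$ |
|---|---|---|---|---|---|---|---|---|---|
| score$/\beta$ | 1.5 | 2 | **2.5** | 2 | 1.5 | 1 | −0.5 | −2 | −4.5 |

The scores fall off at least linearly on both sides of the target. The competing softmax weights are thus bounded by a geometric series, and no $\log T$ temperature scaling is needed. Appendix A also realizes this head in the scalar-filter architecture of [1, Definition 1], with embedding dimension 6.

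The next statement explains the shape of the filter without any assumption on poles.

**Proposition 1 (Rigidity).** *Let $r\ge3$ and $T\ge2r-1$. Suppose that for every $s\in\{0,1\}^T$ with at least $r$ ones, the scores $\sigma_j=b_j-\sum_{i\le j}F_{j-i}s_i$ have their unique maximum at the $r$-th one. Then for some $\mu>0$,*
$$|F_m-F_1-\mu(m-1)|\le\mu\Big\lceil\frac{m-1}{r-2}\Big\rceil\qquad(1\le m<T).$$

## 5 The Cost of Omitting the Double Pole

Proposition 1 concerns one head that must point at the target. A general layer might instead read the prompt through its query, combine many diffuse heads, or exploit the tokens it has already generated. Our main theorem accounts for all of these strategies.

**Theorem 2 (Dichotomy).** *Fix $C\ge3$ and polynomials $\chi_k,\chi_v$ as in Definition 2. Consider $C$-bounded layers whose key filters obey $\chi_k$ and whose value filters obey $\chi_v$. The query filter is unrestricted, and all weights may depend on $T$. Let $d^\star(T)$ be the least width of such a layer that is correct on all valid contexts of length $T$.*

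**(A)** *If $(\lambda-1)^2$ divides $\chi_k$, then $d^\star(T)\le2$ for large $T$.*

**(B)** *In all cases, $d^\star(T)\le2\lceil\sqrt T\rceil+2$ for large $T$.*

**(C)** *Suppose $(\lambda-1)^2$ does not divide $\chi_k$. For every $\varepsilon>0$ there are distributions on valid contexts of length $T$, with two equally likely labels, on which every such layer of width $d\le T^{1/2-\varepsilon}$ is correct with probability at most $\frac12+o(1)$. Hence $d^\star(T)=T^{1/2+o(1)}$.*

Part (B) locates a block and then reads it, in the spirit of the Landmark CAT of [1].

For part (C), we move the target by inserting signal tokens before it. Without a double pole, suitably chosen insertions shift all later scores equally, so they do not redirect attention within the region that holds the target. Random tokens further on hide the insertions from the query. The heads then compute a short linear sketch of that region without knowing which entry is wanted.

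The same argument handles filters whose memory grows with the context.

**Theorem 3 (Width–memory tradeoff).** *Fix $C$ and let $W=W(T)\ge1$. Suppose each key and value filter of a $C$-bounded layer satisfies $\|F_m-F_\infty\|_\infty\le T^Ce^{-m/W}$ for some $F_\infty$ and all $m$. If the layer is correct on all valid contexts of length $T$, then $d^2W=\Omega(T/\log^3T)$.*

## 6 Discussion

The ramp costs two running sums per channel. It reduces the width needed for selective copying from about $\sqrt T$ to a constant, and it must be placed on the keys. A fixed diagonalizable state matrix has only simple poles, so it cannot provide this saving. Poles that move with the horizon can: the filter $(1-\rho^m)/(1-\rho)$ with $\rho=1-T^{-3}$ imitates the ramp up to length $T$.

**Limitations and future work.** These are expressivity results, and we have not tested whether training finds the ramp. The scores in Theorem 1 reach order $T^2$, so they need $O(\log T)$ bits. The construction in part (B) lets all heads read one shared query and uses a nonlinear readout. The lower bounds do not cover rotary encodings, or normalization or gating between convolution and attention. They also use many signal tokens, so they are consistent with the 16-token experiments of [1]. The optimal width for unrestricted value filters remains open.

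## A Proofs for Section 4

### A.1 Proof of Theorem 1

Put $s_i=s(z_i)$ and $r_j=\sum_{i\le j}s_i$. The separator lies $t$ positions before the end, so $q=\beta(t+\frac12,1)$. The scores satisfy
$$\sigma_j=\beta\Big[(t+\tfrac12)j-\sum_{i\le j}(j-i)s_i\Big],\qquad \sigma_{j+1}-\sigma_j=\beta\big(t+\tfrac12-r_j\big).$$

Let $p$ be the position of the $(t+1)$-th token that is not noise. It holds the required output. We have $r_j\le t$ for $j<p$ and $r_j\ge t+1$ for $j\ge p$. Hence $\sigma_j\le\sigma_p-\beta|j-p|/2$, and the attention mass outside $p$ is at most $2/(e^{\beta/2}-1)=\varepsilon/2$. Any two values are at distance at most 2, which proves the claim. ∎

For the scalar-filter version with nonempty $X$, use the embedding
$$x_i=\big(e(z_i),\,s_i,\,\mathbf 1[z_i=\bot],\,\mathbf 1[i=1],\,\mathbf 1[i=2]\big)\in\mathbb R^6,$$
whose last two coordinates are a positional encoding. Apply $F_m=m$ to the keys and queries. At position $T$, the last three convolved coordinates are $t$, $T-1$ and $T-2$, and $q$ is a linear function of them. At position $j$, the convolved embedding contains $j-1$ and $\sum_{i\le j}(j-i)s_i$. This gives the same scores up to a common shift.

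### A.2 Proof of Proposition 1

Let $\Delta_m=F_{m+1}-F_m$. Place ones at $T-1$, at $T$, and at $T-1-m$ for $m$ in a set $M\subseteq[T-2]$. Then $\sigma_T-\sigma_{T-1}=\theta-\sum_{m\in M}\Delta_m$, where $\theta$ does not depend on $M$. This difference is positive if $|M|=r-2$ and negative if $|M|=r-1$.

So the $r-2$ largest increments sum to less than the $r-1$ smallest. With $\mu$ the $(r-1)$-th smallest increment, this reads
$$\sum_{r-2\text{ largest}}(\Delta_m-\mu)+\sum_{r-2\text{ smallest}}(\mu-\Delta_m)<\mu .$$
All summands are nonnegative. Thus $\mu>0$, and any $r-2$ increments satisfy $\sum|\Delta_m-\mu|<\mu$. Splitting $[m-1]$ into groups of size at most $r-2$ completes the proof. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 2 (A) and (B)

Part (A) follows from Theorem 1. Its key filter obeys $(\lambda-1)^2$, and its value filter obeys every $\chi$.

For (B), cut the positions into consecutive blocks of length $M=\lceil\sqrt T\rceil$. Let $R_b$ count the signal tokens in the first $b$ blocks, and set $\theta_b=\sum_{1\le b'<b}(t+\frac12-R_{b'})$. Use
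$$q=(1,\;t,\;R_1,\dots,R_M,\;\theta_1,\dots,\theta_M).$$
Each coordinate is a constant plus a sum of functions of $(T-i,z_i)$, so a query filter computes it. The target lies in the block $b^\star$ with $R_{b^\star-1}\le t<R_{b^\star}$. As in A.1, $\theta_b\le\theta_{b^\star}-|b-b^\star|/2$, and $\theta_{b^\star}\ge\theta_1=0$.

Using positional keys only, let head $h\le M$ give score $\beta\theta_b$ to the $h$-th position of block $b$, and score $-T^3$ to all other positions. The value of a signal token is its index in $[|\mathcal S|]$, and other tokens have value 0. For a large constant $\beta$, head $h$ returns the value of the $h$-th token of block $b^\star$ to within $1/4$, whenever that position exists. The readout rounds $t$, the $R_b$ and the $o_h$ to integers, finds $b^\star$, and returns the $(t+1-R_{b^\star-1})$-th nonzero entry. ∎

### B.2 A Lower Bound from Twin Words

Fix signal tokens $a,b$ and a noise token $\circ$. For a word $w$ of length $\ell$, define its effect $m$ positions after its end by
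$$F[w]_m=\sum_{i=1}^{\ell}\big(F_{m+\ell-i}(w_i)-F_{m+\ell-i}(\circ)\big).$$

**Definition 5 (Twins).** Let $A,B\in\{a,b,\circ\}^\ell$ have equally many signal tokens, the first being $a$ in $A$ and $b$ in $B$. They are *$(\eta,\nu)$-twins* for a $C$-bounded layer if the following holds. For each head $h$ there are a vector $\kappa^h$ and a polynomial $\rho^h$, of degree less than $\nu$ and with coefficients of size at most $T^{C+\nu+1}$, such that
$$\|K^h[w]_m-\kappa^h\|_\infty\le\eta,\qquad |V^h[w]_m-\rho^h(m)|\le\eta\qquad(w\in\{A,B\},\ m\in[T]).$$

**Proposition 2.** *For all $C$ and $\nu\ge1$ there is $\Gamma$ with the following property. Let $T$ be large and $\ell\le T/60$. There is a distribution on valid contexts of length $T$, determined by $T,A,B$ and with label uniform on $\{a,b\}$, on which every $C$-bounded layer of width $d$ that has $A,B$ as $(T^{-\Gamma},\nu)$-twins is correct with probability at most*
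$$\frac12+O\Big(\Big(\frac{d^2\ell\log^2T}{T}\Big)^{1/4}\Big).$$

*Proof.* Put $\eta=T^{-\Gamma}$, $n=\lfloor\sqrt{T/(60\ell)}\rfloor$ and $u=\lceil5\log T\rceil$. We may assume $n\ge5du$, since otherwise the bound is trivial. Below, "poly" means $T^{O(1)}$ with an exponent that depends on $C$ and $\nu$ but not on $\Gamma$. By changing the positional terms, we may assume that every filter vanishes on $\circ$.

**Step 1: The distribution.** A *slot* is one of the words $A$, $B$ and $\square=\circ^\ell$ (blank). A *cell* consists of five slots, the third of which is its *center*. We use four types of cell:
$$0:\ \square BAB\square,\qquad 1:\ \square BBB\square,\qquad \mathrm L:\ BAB\square\square,\qquad \mathrm R:\ \square\square BAB .$$
Types 0, L and R have the same signal subsequence.

A *segment* consists of $4n$ padding cells followed by $4n$ payload cells, drawn as follows.

1. Assign the *roles* 0, L, R and "free" to the payload cells uniformly at random, with $n$ cells per role. A cell of role 0, L or R has that type. Let $c_1<\dots<c_n$ in $[4n]$ be the free cells.
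2. Independently draw $i^\star\in[n]$ and $x\in\{0,1\}^n$ uniformly. Cell $c_i$ has type 0 if $i<i^\star$, and type $x_i$ otherwise.
3. Give type 0 to the first $4n-c_{i^\star}$ padding cells, and leave the others blank.

Let $\xi_1,\dots,\xi_n$ be independent copies of the data $(\text{roles},i^\star,x)$, and let $J\in[n]$ be uniform and independent of them. Concatenate the $n$ segments and blank out those before segment $J$. Append $\bot$ and the fixed word $((BAB)^{4n-1}B)_{\mathcal S}$. The length is at most $53n^2\ell\le T$. Pad on the left with noise to reach $T$.

From now on, the roles, $i^\star$ and $x$ are those of segment $J$. Exactly $4n-1$ nonblank cells precede cell $c_{i^\star}$, and none has type 1. So the context is valid, and its label is $a$ if $x_{i^\star}=0$ and $b$ otherwise.

**Step 2: An idealized layer.** Round the query taps to multiples of $\eta$. In $k_j^h$ and $v_j^h$, replace the contribution of each nonblank slot that ends at a position $j'<j$ by $\kappa^h$ and $\rho^h(j-j')$ respectively.

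All scores and values change by at most $\mathrm{poly}\cdot\eta$. Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$, so the resulting pair $(\hat q,\hat o)$ is within $\mathrm{poly}\cdot\eta$ of $(q,o)$. In the idealized layer, switching a cell between types 0 and 1 changes keys and values only in its center.

**Step 3: The query says little about segment $J$.** Let $U_l\in(\eta\mathbb Z)^d$ be the contribution of segment $l$ to $\hat q$ when that segment is not blanked. Put $\Lambda_l=U_l+\dots+U_n$ and $\Lambda_{n+1}=0$. Then $\hat q$ equals $\Lambda_J$ plus a constant. By independence,
$$\sum_{l=1}^n I(\xi_l;\Lambda_l)=\sum_{l=1}^n\big(H(\Lambda_l)-H(\Lambda_{l+1})\big)=H(\Lambda_1)=O(d\log T).$$
Since $\xi_J$ is independent of $J$, this gives $I(\xi_J;J,\Lambda_J)=O(d\log T/n)$.

By Pinsker's inequality, the law of $(\xi_J,J,\Lambda_J)$ is within total variation distance $O(\sqrt{d\log T/n})$ of the *product law*, under which $\xi_J$ is independent of $(J,\Lambda_J)$.

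**Step 4: Controlling the softmax denominators.** Fix $(J,\Lambda_J)$, and hence $\hat q$. Let $j$ lie in the center of a payload cell $c$ of segment $J$. Write $\sigma_j^h(\tau)$ and $v_j^h(\tau)$ for the idealized score and value at $j$ when $c$ has type $\tau$ and the padding is blank.

Every type has three nonblank slots, so $\sigma_j^h(\tau)$ does not depend on the other cells. The value $v_j^h(\tau)$ depends on them only through their roles. Restoring the padding adds one number $\delta_h$ to all payload scores of head $h$. It also adds a polynomial $P^h(j)$, of degree less than $\nu$ and with poly coefficients, to the payload values. The roles and $i^\star$ determine $\delta_h$ and $P^h$.

Types R, 1 and L all have center $B$, preceded within the cell by zero, one and two nonblank slots respectively. Therefore
$$\sigma_j^h(1)=\tfrac12\big(\sigma_j^h(\mathrm L)+\sigma_j^h(\mathrm R)\big).\tag{1}$$

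Let $m_c^h$ be the maximum of $\sigma_j^h(\tau)$ over $j$ in the center of $c$ and $\tau\in\{0,\mathrm L,\mathrm R\}$, and let $\tau_c^h$ be a maximizing type. The *leaders* of head $h$ are the $u$ cells with the largest $m_c^h$, with ties broken by a fixed rule. A cell is *exposed* if it is a leader of some head. These notions depend only on $(J,\Lambda_J)$.

Let $\mathcal E$ be the event that every head $h$ has a leader $c$ whose role is $\tau_c^h$. Under the product law, reveal the roles of a head's leaders one at a time. Each matches with conditional probability at least $(n-u)/(4n)\ge1/5$. So $\mathcal E$ fails with probability at most $d(4/5)^u\le d/T$.

On $\mathcal E$, let $\mu_h=m_c^h$ for the first matching leader $c$. Two facts follow.

- The softmax denominator of head $h$ is at least $e^{\delta_h+\mu_h}$, because that weight actually occurs.
- In the center of every unexposed cell, $\sigma_j^h(0)\le\mu_h$, and $\sigma_j^h(1)\le\mu_h$ by (1).

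**Step 5: The heads compute a linear sketch.** Assume $\mathcal E$. For an unexposed free cell $c_i$ and $\tau\in\{0,1\}$, put
$$f_i(\tau)=\Big(\sum_{j\in\text{center of }c_i}e^{\sigma_j^h(\tau)-\mu_h}\,\big(v_j^h(\tau),1,j,\dots,j^{\nu-1}\big)\Big)_{h\in[d]} .$$
By Step 4, its entries have size at most poly. For each $i\in[n]$, let $\gamma_i$ be the concatenation of three vectors:

1. $f_i(1)-f_i(0)$ rounded to multiples of $\eta$, or zero if $c_i$ is exposed;
2. the change in $U_J$ when $c_i$ switches from type 0 to type 1;
3. the indicator vector of $c_i$ among the at most $du$ exposed cells, or zero if $c_i$ is unexposed.

The vectors $\gamma_i$ depend only on $J$, $\Lambda_J$ and the roles. Define
$$G=\sum_{i\ge i^\star}x_i\gamma_i,\qquad \Omega=(J,\Lambda_J,\text{roles},i^\star,G).$$
The second part of $G$ shows that $\Omega$ determines $U_J$.

We claim that $\Omega$ and the later segments determine $\hat o$ to within $\mathrm{poly}\cdot\eta$. Divide the numerator and denominator of $\hat o_h$ by $e^{\delta_h+\mu_h}$. The terms outside the free centers of segment $J$ are known exactly, by Step 2. So are the terms in exposed centers, by the third part of $G$.

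The remaining terms sum to known linear forms, with poly coefficients, in $\sum_i f_i(\text{type of }c_i)$, taken over the unexposed free cells. The first part of $G$ gives this vector to within $n\eta$. The scaled denominator is at least 1 and $|\hat o_h|\le\mathrm{poly}$, so the claim follows. Choose $\Gamma$ so that this error and the error of Step 2 total at most $T^{-C}$.

Now consider a guesser who receives $\Omega$. It draws fresh later segments conditioned on $\Lambda_{J+1}=\Lambda_J-U_J$, reconstructs $(q,o)$ as above, and applies $\phi$. If the conditioning is impossible, it answers $a$. Under the true law, the resampled context has exactly the distribution of Step 1 and the same label. On $\mathcal E$, the guess is right whenever the layer is correct on that context.

Passing to the product law by Step 3, we obtain
$$\Pr[\text{layer correct}]\le\Pr\nolimits_{\rm prod}[\text{guess right},\ \mathcal E]+d/T+O\big(\sqrt{d\log T/n}\big).\tag{2}$$

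**Step 6: The sketch says little about the label.** Under the product law, condition on any value of $(J,\Lambda_J,\text{roles})$ in $\mathcal E$. The $\gamma_i$ are then fixed, while $i^\star$ and $x$ remain uniform and independent.

The vector $G^\ast=\sum_{i=1}^nx_i\gamma_i$ has $(\nu+2)d$ coordinates with $T^{O(1)}$ possible values each, and at most $du$ binary coordinates. Hence $H(G^\ast)=O(d\log T)$. Given $i^\star=i$, the sketch $G$ is a function of $(G^\ast,x_{<i})$, and $x_i$ is independent of $x_{<i}$. By the chain rule,
$$I(x_{i^\star};G\mid i^\star)\le\frac1n\sum_{i=1}^nI(x_i;G^\ast\mid x_{<i})\le\frac{H(G^\ast)}n=O\Big(\frac{d\log T}{n}\Big).$$
By Pinsker's inequality, the guess is right with probability at most $\frac12+O(\sqrt{d\log T/n})$. Substituting this into (2), with $n=\Theta(\sqrt{T/\ell})$, proves the proposition. ∎

### B.3 Proof of Theorem 3

Take $\Gamma$ from Proposition 2 with $\nu=1$, and let $w=\lceil(C+\Gamma+1)W\log T\rceil$. Set $A=ab\,\circ^w$ and $B=ba\,\circ^w$. For every key or value filter and every $m\ge1$, both $F[A]_m$ and $F[B]_m$ are within $4T^Ce^{-w/W}\le T^{-\Gamma}$ of $F_\infty(a)+F_\infty(b)-2F_\infty(\circ)$.

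Thus $A,B$ are twins of length $\ell=O(W\log T)$. If $\ell>T/60$, the theorem is immediate. Otherwise Proposition 2 gives $d^2\ell\log^2T=\Omega(T)$. ∎

### B.4 Proof of Theorem 2 (C)

Poles on the unit circle do not decay, so appending noise no longer produces twins. We cancel these poles by spacing the signal tokens according to a 0/1 polynomial.

**Lemma 1.** *Fix $\delta>0$ and an integer $E\ge1$. For all large $N$ and every $\omega$ with $|\omega|=1$ and $|\omega-1|\ge\delta$, there is a nonzero polynomial $\alpha$ with coefficients in $\{0,1\}$, degree at most $N$, and $|\alpha(\omega)|\le N^{-E}$.*

*Proof.* Suppose that $|\omega^g-\zeta|\le\epsilon$, where $\zeta\ne1$ and $\zeta^p=1$. Put $\Phi(y)=1+y+\dots+y^{p-1}$ and
$$\alpha(\lambda)=\prod_{i=0}^{L-1}\Phi\big(\lambda^{g(p+1)^i}\big).$$
Expansions in base $p+1$ are unique, so $\alpha$ has 0/1 coefficients. Its degree is at most $g(p+1)^L$. We have $\zeta^{(p+1)^i}=\zeta$ and $\Phi(\zeta)=0$, and $\Phi$ is $p^2$-Lipschitz on the unit disk. Hence
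$$|\alpha(\omega)|\le\big((p+1)^{L+1}\epsilon\big)^L.\tag{3}$$

Write $\omega=e^{2\pi\mathrm i\psi}$ and $N_0=\lceil\sqrt N\rceil$. Dirichlet's theorem gives a reduced fraction $u/v$ with $v\le N_0$ and $|\psi-u/v|\le1/(vN_0)$. For large $N$ we have $v\ge2$, because $|\omega-1|\ge\delta$. Let $\theta=1/(20E+5)$.

*Case 1: $v+1\le N^\theta$.* Take $g=1$, $p=v$, $\zeta=e^{2\pi\mathrm iu/v}$, $\epsilon=\pi/\sqrt N$ and $L=4E$. The degree is at most $N^{1/5}$, and (3) is at most $(\pi N^{-3/10})^{4E}\le N^{-E}$.

*Case 2: $v+1>N^\theta$.* Choose $g\in[v]$ with $gu\equiv\lfloor v/2\rfloor\pmod v$. Then $g\psi$ is within $2/v$ of $1/2$ modulo 1. Take $p=2$, $\zeta=-1$, $\epsilon=4\pi/v$ and $L=\lceil2E/\theta\rceil$. For large $N$, the degree is at most $3^LN_0\le N$, and (3) is at most $N^{-\theta L/2}\le N^{-E}$. ∎

**Lemma 2.** *Suppose $(\lambda-1)^2\nmid\chi_k$, and let $\nu\ge1$ be at least the multiplicity of 1 in $\chi_v$. Fix $\varepsilon\in(0,1)$ and $\Gamma$. For large $T$, there are words $A,B$ of length at most $T^\varepsilon$ that are $(T^{-\Gamma},\nu)$-twins for every layer considered in Theorem 2.*

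*Proof.* List the roots of $\chi_k\chi_v$ on the unit circle, other than 1, as $\omega_1,\dots,\omega_s$ with multiplicity. Put $N=\lceil T^{\varepsilon/(2s+2)}\rceil$, and let $E$ be a large constant.

Starting from the polynomial 1, we build $\alpha(\lambda)=\prod_{i\le s}\alpha_i(\lambda^{g_i})$ one factor at a time. If the current product has degree $D$, choose $g_i\in\{D+1,D+2\}$ with $|\omega_i^{g_i}-1|\ge|\omega_i-1|/2$. This is possible because $|\omega_i^{D+2}-\omega_i^{D+1}|=|\omega_i-1|$. Let $\alpha_i$ be given by Lemma 1 at the point $\omega_i^{g_i}$. Since $g_i>D$, the product keeps 0/1 coefficients. Its final degree is at most $2(N+1)^s=O(T^{\varepsilon/2})$.

With $\ell_0=\deg\alpha+1$ and $\ell_1=\lceil T^{\varepsilon/2}\rceil$, define
$$\Pi(\lambda)=\lambda^{\ell_1}\alpha(\lambda)\prod_{i=0}^{\nu-1}\big(\lambda^{2^i\ell_0}-1\big).$$
This polynomial is monic with coefficients in $\{0,\pm1\}$, and $\ell:=\deg\Pi+1\le T^\varepsilon$. Let the token of $A$ at distance $e$ from its end be $a$, $b$ or $\circ$ according as the coefficient of $\lambda^e$ is $1$, $-1$ or $0$. Obtain $B$ by exchanging $a$ and $b$.

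Write $\Pi=\Pi_+-\Pi_-$ by separating signs. Each of $\Pi_\pm$ is a sum of $2^{\nu-1}$ polynomials $\lambda^e\alpha(\lambda)$ with $e\ge\ell_1$. Let $\lambda$ act on sequences as the shift $f_m\mapsto f_{m+1}$. Corresponding coordinates of $F[A]$ and $F[B]$ are then
$$\Pi_+f+\Pi_-f'\qquad\text{and}\qquad\Pi_-f+\Pi_+f',$$
where $f$ and $f'$ are the matching coordinates of $F(a)-F(\circ)$ and $F(b)-F(\circ)$.

Beyond a constant index, $f$ and $f'$ are linear combinations of sequences $m^r\omega^m$. Here $\omega$ is a nonzero root of the polynomial that $F$ obeys, and $r$ is less than its multiplicity. The coefficients are fixed linear functions of the first few taps, so they are $O(T^C)$. For $m\in[T]$ we treat three kinds of terms, with polynomial bounds that do not depend on $E$.

- If $|\omega|<1$, the image under $\Pi_\pm$ is at most $\mathrm{poly}(T)\,|\omega|^{\ell_1}$.
- If $|\omega|=1$ and $\omega\ne1$, the image is a combination of $\alpha(\omega),\alpha'(\omega),\dots,\alpha^{(r)}(\omega)$ with $\mathrm{poly}(T)$ coefficients. More than $r$ factors of $\alpha$ have modulus at most $N^{-E}$ at $\omega$. Every term of the Leibniz expansion leaves one of them undifferentiated, so the image is at most $\mathrm{poly}(T)\,N^{-E}$.
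- The terms with $\omega=1$ form a polynomial in $m$ of degree less than $\nu$, and this polynomial is *constant for a key filter*. It is annihilated by $\Pi$, since $(\lambda-1)^\nu$ divides $\Pi$. So $\Pi_+$ and $\Pi_-$ send it to the same polynomial, which has no larger degree and has coefficients $O(T^C\ell^\nu)$.

For large $E$, the first two kinds total at most $T^{-\Gamma}$. The third kind supplies $\kappa^h$ and $\rho^h$, which are the same for $A$ and $B$. ∎

To finish, take $\nu$ as in Lemma 2, $\Gamma$ from Proposition 2, and the twins of Lemma 2. If $d\le T^{1/2-\varepsilon}$, then $d^2\ell\log^2T/T\le T^{-\varepsilon}\log^2T$. By Proposition 2, the layer is correct with probability at most $\frac12+o(1)$. Together with part (B), this gives $d^\star(T)=T^{1/2+o(1)}$. ∎
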